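# A Label Shift View of Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In forecast aggregation, $n$ experts report probabilities for an unknown outcome, and a learner uses past rounds to find the best way of combining them. For conditionally independent Bayesian experts, Lin and Chen (2023) placed the number of rounds needed for excess squared loss $\varepsilon$ between $\Omega(1/\varepsilon)$ and $\widetilde O(1/\varepsilon^2)$, and left the gap open. We close it by treating aggregation as a label shift problem with calibrated predictors. Our results are: (i) for binary outcomes, the sample complexity is $\Theta(\varepsilon^{-1}\log(1/\delta))$, and it is attained *without observing any outcome*; (ii) for $k$ outcomes, it is $\widetilde\Theta(k/\varepsilon)$ when past outcomes are observed; and (iii) it is $\widetilde\Theta(k^2/\varepsilon)$ when they are not, for priors bounded below by $k^{-3}$ and $\varepsilon$ below an inverse polynomial in $k$. None of these bounds depends on the number of experts. The analysis rests on the fact that the soft confusion matrix of a calibrated predictor is its second moment matrix.

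## 1 Introduction

Decision makers often hold several forecasts of one event, each based on different evidence. If the experts are Bayesian and their evidence is independent given the outcome, the best combination multiplies the $n$ forecasts and divides by the prior $n-1$ times [4]. The prior, however, is rarely known. An error in it is amplified about $n$-fold, and with many experts and no past data, no rule has a useful worst-case guarantee [2].

Lin and Chen [10] asked how many past rounds are needed when each round consists of the reports and the realized outcome. Their upper and lower bounds differ by a factor of about $1/\varepsilon$. Their model also raises a second question. Many forecasts concern events that resolve years later, or never, so it matters whether the outcomes are needed at all.

We answer both questions with an idea from label shift estimation. Garg, Wu, Balakrishnan and Lipton [6] showed that a calibrated predictor, however inaccurate, provides an exact likelihood on its own output space. They also showed that its soft confusion matrix, which is defined using labels, equals a second moment matrix that involves none. Each Bayesian expert is such a predictor, and the optimal aggregator is a label shift correction of the product of the reports.

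First, we analyze the rule that estimates the prior by the average of all past reports. For binary outcomes, the confusion matrices determine one number $M$ that controls two opposing effects. The amplified error in the prior grows linearly in $M$, while the sensitivity of the aggregator to that error decays exponentially in $M$. This gives the optimal rate.

Second, we treat $k$ outcomes. Here the experts may separate some outcomes very well and others poorly, so the two effects need not cancel. We use calibration to build a distance between rounds that does not involve the prior. Clustering by this distance splits the problem into label-shifted subproblems, each with small $M$.

Third, we prove lower bounds that match up to logarithmic factors. The table summarizes the minimax excess loss after $T$ rounds, uniformly in $n$.

| Setting | Best earlier upper bound known to us [10] | This paper |
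|---|---|---|
| Binary, outcomes observed | $\widetilde O(T^{-1/2})$ | $\Theta(\log(1/\delta)/T)$ |
| Binary, no outcomes | none | $\Theta(\log(1/\delta)/T)$ |
| $k$ outcomes, observed | $\widetilde O_k(T^{-1/2})$ | $\widetilde\Theta(k/T)$ for $T\ge k$ |
| $k$ outcomes, not observed | none | $\widetilde\Theta(k^2/T)$ for $p_{\min}\ge k^{-3}$, $T\ge\mathrm{poly}(k)$ |

## 2 Problem Setup

The outcome $Y\in[k]$ has an unknown prior $p$, with $p_{\min}=\min_jp_j>0$. Expert $i$ reports a random probability vector $R_i\in\Delta^{k-1}$. We call $X=(R_1,\dots,R_n)$ the *profile*.

**Definition 1 (Model).** The reports are independent given $Y$, and each is canonically calibrated: $\Pr(Y=j\mid R_i)=R_{ij}$ for all $j$.

The posteriors of Bayesian experts with prior $p$ and conditionally independent signals satisfy this definition. The signal spaces are arbitrary, so the model includes the conditionally independent model of [10].

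**Definition 2 (Excess loss).** Let $f^*(X)=\Pr(Y=\cdot\mid X)$, and let $e_Y$ be the indicator vector of $Y$. The excess loss of an aggregator $f$ is
$$\mathcal E(f)=\mathbb E\|f(X)-e_Y\|_2^2-\mathbb E\|f^*(X)-e_Y\|_2^2=\mathbb E\|f(X)-f^*(X)\|_2^2 .$$

There are $T$ iid past rounds $(X_t,Y_t)$. A *supervised* learner sees these pairs, and an *outcome-free* learner sees only the profiles. Neither knows anything else about the distribution. The letters $c,C$ denote positive universal constants that may change between lines.

## 3 Prior Work

The closest work is [10]. For binary outcomes and conditionally independent experts, it shows that excess loss $\varepsilon$ with probability $1-\delta$ requires $\Omega(\varepsilon^{-1}\log(1/\delta))$ supervised rounds, and that $\widetilde O(\varepsilon^{-2})$ suffice. It obtains order $1/\varepsilon$ under extra assumptions on the experts' informativeness, and its multi-outcome upper bound also scales as $\varepsilon^{-2}$. Babichenko and Garber [3] study a supervised online version with overlapping evidence. Fast supervised rates with an extra logarithm are to be expected from general theory for well-specified models. Our main contributions are the exact binary rate and the outcome-free results.

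Other approaches avoid outcomes by fitting a confusion matrix for each expert [5], by co-training conditionally independent views [8], or by asking experts to predict one another [11]. We use only ordinary forecasts.

We borrow several tools. The likelihood and confusion matrix identities in Lemma 1 are those behind Lemma 2 and Proposition 1 of [6], and the scalar form of the latter is familiar in forecasting [13]. The product formula is due to Bordley [4]. Our distance between rounds adapts pairwise conditional likelihood [7, 9]. Step 2 of Algorithm 1 resembles the bias correction of [1], with reports in place of labels. The proof of Theorem 3 uses the progressive mixture argument [15].

## 4 Forecast Aggregation as Label Shift Estimation

This section relates the two problems and develops our outcome-free estimators. Proofs appear in Appendix A.

### 4.1 Calibrated Reports as Likelihoods

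Let $\mu_i$ be the law of $R_i$, and let $P_{ij}$ be its law given $Y=j$. For positive weights $w$, define
$$f_w(x)_j=\frac{w_j\prod_ix_{ij}}{\sum_lw_l\prod_ix_{il}} .$$
This is the label shift correction of [12], applied to the product of the reports.

**Lemma 1.** In the model of Definition 1:

1. $dP_{ij}/d\mu_i(r)=r_j/p_j$, and $\mathbb ER_i=p$.
2. $f^*=f_{w^*}$ with $w^*_j=p_j^{1-n}$.
3. The soft confusion matrix $\mathbb E[R_ie_Y^\top]$ equals $\mathbb E[R_iR_i^\top]$.
4. Conditionally on $Y\in S$, the reports restricted to $S$ and renormalized again satisfy Definition 1. The prior $p^S$ and optimal aggregator $f^S$ of this model are the renormalized restrictions of $p$ and $f^*$.

The normalized confusion matrices $K_i=\operatorname{diag}(p)^{-1}\mathbb E[R_iR_i^\top]$ define the *total strength* of the experts,
$$M=\sum_{i=1}^n(\operatorname{tr}K_i-1).$$
An uninformative expert contributes $0$, and a perfect one contributes $k-1$.

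### 4.2 The Plug-in Approach

Let $\widehat p$ be the average of all $nT$ past reports. The *plug-in aggregator* is $f_{\widehat w}$ with $\widehat w_j=\widehat p_j^{\,1-n}$.

For binary outcomes we use scalar notation: $Y\in\{0,1\}$, and $p,R_i,f^*$ are probabilities of $Y=1$. With $v=p(1-p)$, we have $M=\sum_i\operatorname{Var}(R_i)/v\le n$.

**Lemma 2.** For binary outcomes, let $Z=\sum_i(R_i-p)$. Then:

1. $\mathbb E[f^*(1-f^*)]\le8v\,e^{-M/10}$.
2. $\mathbb E\exp\big(\lambda Z/(1+M)\big)\le\exp(4v\lambda^2)$ for $|\lambda|\le1/2$.

Part 2 shows that $n(\widehat p-p)$ fluctuates on the scale $1+M$, however large $n$ is. Part 1 shows that a large $M$ makes the aggregator insensitive to these fluctuations.

**Theorem 1 (Optimal rate without outcomes).** Let $k=2$, $\delta\in(0,1)$ and $\epsilon=\log(2/\delta)/T$. Let $\widehat f$ be the constant $\widehat p$ if $\widehat p(1-\widehat p)\le2^{18}\epsilon$, and the plug-in aggregator otherwise. For every $n$ and every distribution in Definition 1, with probability at least $1-\delta$,
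$$\mathcal E(\widehat f)\le C\,\frac{\log(2/\delta)}{T}.$$

Together with the lower bound of [10], this shows that the sample complexity is $\Theta(\varepsilon^{-1}\log(1/\delta))$ for small $\varepsilon$ and $\delta$, with or without outcomes. We have not optimized the constants.

For more outcomes, the plug-in aggregator satisfies a bound in terms of $M$.

**Proposition 1.** For any $k$, the plug-in aggregator built from $N$ rounds satisfies
$$\mathbb E\,\mathcal E(f_{\widehat w})\le C\left(\frac MN+\frac{k(1+M)^4}{(p_{\min}N)^2}\right).$$

Since $M$ can grow with $n$, a further step is needed.

### 4.3 Plug-in with Clustered Rounds

We measure the separation of outcomes $a$ and $b$ by
$$H_{ab}=\sum_ih_i(a,b),\qquad h_i(a,b)=1-\int\sqrt{dP_{ia}\,dP_{ib}} .$$

**Lemma 3.** Let $M_S$ be the total strength of the model conditioned on $Y\in S$. For any spanning tree on $S$,
$$M_S\le4|S|\sum_{\text{edges }ab}H_{ab}.$$

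We therefore want to group rounds whose outcomes are connected by small separations. For two profiles, define
$$\Lambda_{ab}(x,x')=\prod_{i=1}^n\frac{2x_{ia}x'_{ib}}{x_{ia}x'_{ib}+x_{ib}x'_{ia}},\qquad d(x,x')=\max_{a,b}\log\Lambda_{ab}(x,x'),$$
where a factor $0/0$ is read as $1$. Each factor compares an expert's two reports with the same reports swapped. Calibration makes it an exact likelihood ratio in which the prior cancels.

**Lemma 4.** Let $X,X'$ be independent profiles with outcomes $a,b$. For any $L>0$, with probability at least $1-2k^2e^{-L}$,
$$H_{ab}/2-2L\le d(X,X')\le4H_{ab}+2L .$$

**Algorithm 1.** Set $m=\lfloor T/2\rfloor$, $L=4\log(kT)$ and $\eta=\sqrt{2L/m}$.

1. *Cluster.* Join two of the first $m$ rounds if their distance $d$ is at most $34L$. Take the connected components.
2. *Name.* Let $\widehat p$ be the average report in these rounds. Choose any $w>0$ with $\|\frac1m\sum_{t\le m}f_w(X_t)-\widehat p\|_\infty\le\eta$. Assign each outcome $j$ to the component $G$ that maximizes $\sum_{t\in G}f_w(X_t)_j$.
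3. *Route.* Send any further profile to the component of its $d$-nearest neighbor among the first $m$ rounds.
4. *Fit.* Route the next $m$ rounds. In each component, restrict their reports to the assigned outcomes, renormalize, and build the plug-in aggregator.

To predict, route the profile and apply its component's aggregator. Whenever an operation is undefined, predict the uniform distribution.

**Theorem 2 (Many outcomes, none observed).** If $T\ge Ck^7\log^3(kT)/p_{\min}^2$, then for every $n$ the output of Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(\widehat f)\le C\,\frac{k^2\log(kT)}{T}.$$

## 5 Theoretical Analysis of the Value of Outcomes

We next show that the factor $k^2$ is the price of not seeing outcomes. Proofs appear in Appendix B.

**Theorem 3 (Supervised upper bound).** There is a supervised learner such that, for every $n$ and every distribution in Definition 1,
$$\mathbb E\,\mathcal E(\widehat f)\le\frac{(k-1)\log(T+2)}{T+1}.$$

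The reason is that label shift weights have no effect once we condition on the outcome counts. The learner only has to hedge over count vectors.

**Theorem 4 (Lower bounds).** Take the worst case over all $n$ and all distributions in Definition 1 with $p_{\min}\ge k^{-3}$.

1. If $k$ exceeds a universal constant and $T\ge k^2$, every outcome-free learner has $\sup\mathbb E\,\mathcal E(\widehat f)\ge ck^2/(T\log^{3/2}k)$.
2. If $T\ge k\ge2$, every supervised learner has $\sup\mathbb E\,\mathcal E(\widehat f)\ge ck/T$.

The first construction places the outcomes on a line and uses many weak experts with Gaussian signals. A vanishingly small label shift then translates the whole distribution of profiles. Without outcomes, the learner must detect the translation of a smooth density of width $k$, which is possible only to accuracy $k/\sqrt T$.

## 6 Conclusion

Viewing experts as calibrated predictors under label shift determines the sample complexity of conditionally independent forecast aggregation. Outcomes do not improve the minimax rate for binary events. For $k$ outcomes, they improve it by a factor of $k$ up to logarithms. The multi-outcome bounds leave logarithmic gaps, and we do not know whether the condition on $p_{\min}$ in Theorem 2 can be removed. All our results assume exact calibration.

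## A Proofs from Section 4

### Proof of Lemma 1

Calibration gives $\Pr(R_i\in B,Y=j)=\int_Br_j\,d\mu_i$, which is part 1. By conditional independence, $f^*(x)_j\propto p_j\prod_i(x_{ij}/p_j)$, which is part 2. Part 3 follows by conditioning on $R_i$.

For part 4, if $j\in S$ then $\Pr(Y=j\mid R_i,Y\in S)=R_{ij}/\sum_{l\in S}R_{il}$. So the renormalized report is calibrated, by the tower rule. Conditional independence is unaffected, and part 2 identifies $f^S$. ∎

### Proof of Lemma 2

**Step 1: a moment generating function bound.** Lemma 1(3) gives $\operatorname{Cov}(R_i,Y)=\operatorname{Var}(R_i)$. Since $Y$ is binary,
$$\mathbb E[R_i\mid Y]=p+\frac{\operatorname{Var}(R_i)}v(Y-p).$$
Hence $Z=M(Y-p)+\xi$, where, given $Y$, the variable $\xi$ is a sum of independent centered terms in $[-1,1]$.

Write $\pi_y=\Pr(Y=y)$. We have $\mathbb E\operatorname{Var}(\xi\mid Y)\le\sum_i\operatorname{Var}(R_i)=Mv$, so $\operatorname{Var}(\xi\mid Y=y)\le M(1-\pi_y)$. Let $\psi(s)=e^s-1-s\ge0$. Bennett's bound and convexity give
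$$\mathbb E[e^{s\xi}\mid Y=y]\le e^{(1-\pi_y)M\psi(|s|)}\le1+(1-\pi_y)\big(e^{M\psi(|s|)}-1\big).$$
Averaging over $y$,
$$\mathbb E\psi(s\xi)=\mathbb Ee^{s\xi}-1\le2v\big(e^{M\psi(|s|)}-1\big).\tag{1}$$

**Step 2: part 1.** The quantity $\mathbb E[f^*(1-f^*)]$ is the least mean squared error of any predictor of $Y$ from $X$. It is at most $v$, which suffices when $M\le8$.

For $M>8$, the predictor $\mathbf 1\{Z>M(1/2-p)\}$ errs only if $|\xi|\ge M/2$. We have $\psi(1/2)<0.15$ and $\psi(M/4)\ge e^{M/4}/2$. By (1),
$$\Pr(|\xi|\ge M/2)\le\frac{\mathbb E\psi(\xi/2)+\mathbb E\psi(-\xi/2)}{\psi(M/4)}\le8v\,e^{-M/10}.$$

**Step 3: part 2.** Put $s=2\lambda/(1+M)$. By convexity,
$$\mathbb Ee^{\lambda Z/(1+M)}\le\tfrac12\mathbb Ee^{sM(Y-p)}+\tfrac12\mathbb Ee^{s\xi}.$$
We use $\psi(u)\le u^2$ for $|u|\le1$. It bounds the first expectation by $1+4v\lambda^2$. It also gives $M\psi(|s|)\le Ms^2\le\lambda^2$, so (1) bounds the second by $1+2v(e^{\lambda^2}-1)\le1+4v\lambda^2$. ∎

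### Proof of Theorem 1

We may assume $\epsilon\le1$. In scalar notation, $\mathcal E(\widehat f)=2\,\mathbb E_X(\widehat f-f^*)^2$.

**Step 1: concentration.** Let $\bar v=\max(v,\epsilon)$. The quantity $n(\widehat p-p)$ is an average of $T$ independent copies of $Z$. Apply Chernoff's bound with Lemma 2(2) and $\lambda=\min\{1/2,\sqrt{\epsilon/(4v)}\}$. With probability at least $1-\delta$,
$$n|\widehat p-p|\le(1+M)(4v\lambda+\epsilon/\lambda)\le4(1+M)\sqrt{\epsilon\bar v}.\tag{2}$$
Assume (2), and let $\widehat v=\widehat p(1-\widehat p)$. Since $1+M\le2n$,
$$|\widehat v-v|\le|\widehat p-p|\le8\sqrt{\epsilon\bar v}\le v/2+33\epsilon.\tag{3}$$

**Step 2: the constant case.** If $\widehat v\le2^{18}\epsilon$, then (3) gives $v\le C\epsilon$. Therefore
$$\mathbb E_X(\widehat p-f^*)^2=(\widehat p-p)^2+\operatorname{Var}(f^*)\le64\epsilon+v\le C\epsilon .$$

**Step 3: the plug-in case.** Otherwise (3) gives $v\ge2^{17}\epsilon$. Thus $\kappa:=\sqrt{\epsilon/v}\le1/320$ and $|\widehat p-p|\le v/2$. Between $p$ and $\widehat p$, the derivative of the logit function is then at most $2/v$.

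The log odds of $\widehat f$ and $f^*$ differ by the constant $\Delta=(n-1)(\operatorname{logit}p-\operatorname{logit}\widehat p)$. By (2),
$$|\Delta|\le8(1+M)\kappa\le(1+M)/40 .$$
Shifting the log odds of a number $f\in[0,1]$ by $\Delta$ moves it by at most $(e^{|\Delta|}-1)f(1-f)$. Using $f(1-f)\le1/4$ and Lemma 2(1),
$$\mathbb E_X(\widehat f-f^*)^2\le\Delta^2e^{2|\Delta|}\cdot2v\,e^{-M/10}\le128\,\epsilon\,(1+M)^2e^{(1-M)/20}\le C\epsilon.\qquad∎$$

### Proof of Proposition 1

Since $\mathcal E\le2$, we may assume $Np_{\min}\ge1$. Use the inner product $\langle a,b\rangle=\sum_jp_ja_jb_j$, and let $V=\{a:\langle a,\mathbf 1\rangle=0\}$. Each $K_i$ is self-adjoint and positive semidefinite, and it fixes $\mathbf 1$. So $A=\sum_iK_i$ acts on $V$ with trace $M$.

Define the centered random vector $U\in V$ by $U_j=\sum_i(R_{ij}/p_j-1)$. Its sample mean is $\bar U_j=n(\widehat p_j/p_j-1)$. Define also the positive semidefinite quadratic form
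$$Q(a)=\mathbb E\operatorname{Var}(a_Y\mid X)\le\langle a,a\rangle .$$

**Step 1: linearization.** Suppose $\|\bar U\|_\infty\le1/2$, and let $W_j=\widehat w_j/w^*_j=(1+\bar U_j/n)^{1-n}$. Then $W_j\ge e^{-1/2}$, and Taylor's theorem gives $|W_j-1+(1-1/n)\bar U_j|\le2\bar U_j^2$. Moreover,
$$(f_{\widehat w}-f^*)_j=\frac{f^*_j\,(W_j-W^\top f^*)}{W^\top f^*}.$$
Hence $\mathcal E(f_{\widehat w})\le e\,Q(W)$, and so
$$\mathcal E(f_{\widehat w})\le C\big(Q(\bar U)+\|\bar U\|_\infty^4\big).\tag{4}$$
If $\|\bar U\|_\infty>1/2$, then (4) holds trivially.

**Step 2: the leading term.** For $a\in V$ we have $\langle U,a\rangle=\sum_iR_i^\top a$. Lemma 1(3) and conditional independence give
$$\mathbb E[\langle U,a\rangle\mid Y]=(Aa)_Y,\qquad\mathbb E\operatorname{Var}(\langle U,a\rangle\mid Y)\le\sum_i\mathbb E(R_i^\top a)^2=\langle a,Aa\rangle .$$
This has two consequences. First, the covariance operator of $U$ is at most $A^2+A$. Second, $Q(Aa)\le\langle a,Aa\rangle$, because $\langle U,a\rangle$ is a predictor of $(Aa)_Y$ from $X$.

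Let $b_l$ be an orthonormal eigenbasis of $A$ on $V$, with eigenvalues $\alpha_l$. Then $\alpha_l^2Q(b_l)\le\alpha_l$ and $Q(b_l)\le1$. Therefore
$$N\,\mathbb EQ(\bar U)=\mathbb EQ(U)\le\sum_l(\alpha_l^2+\alpha_l)Q(b_l)\le2M .$$

**Step 3: the remainder.** Let $B=(1+M)^2$. Taking $a=e_j-p_j\mathbf 1$ in the covariance bound gives $\mathbb E(p_jU_j)^2\le Bp_j$.

Given $Y=y$, let $p_jU_j$ have mean $m_y$ and variance $s_y^2$. Then $m_y^2+s_y^2\le Bp_j/p_{\min}$. Its centered part is a sum of independent terms in $[-1,1]$, so its conditional fourth moment is at most $8(m_y^4+3s_y^4+s_y^2)$. Averaging over $y$ gives $\mathbb E(p_jU_j)^4\le32B^2p_j^2/p_{\min}$. Consequently
$$\mathbb E\bar U_j^4\le\frac{3(\mathbb EU_j^2)^2}{N^2}+\frac{\mathbb EU_j^4}{N^3}\le\frac{35B^2}{(p_{\min}N)^2}.$$
Sum over $j$ and substitute in (4). ∎

### Proof of Lemma 3

Fix an expert $i$. Let $\pi=p^S$, $u_j=\sqrt{dP_{ij}/d\mu_i}$ and $g=\sum_{j\in S}\pi_ju_j^2$. Given $Y\in S$, the report has law $g\,d\mu_i$, and its renormalized coordinates are $\pi_ju_j^2/g$. The expert's contribution to $M_S$ is therefore
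$$\int\frac{\sum_j\pi_j(u_j^2-g)^2}g\,d\mu_i=\int\frac{\sum_{j,l}\pi_j\pi_l(u_j-u_l)^2(u_j+u_l)^2}{2g}\,d\mu_i\le2\int\max_{j,l\in S}(u_j-u_l)^2\,d\mu_i .$$
By Cauchy–Schwarz along a path in the tree, the maximum is at most $|S|\sum_{\text{edges }ab}(u_a-u_b)^2$. Finally, $\int(u_a-u_b)^2d\mu_i=2h_i(a,b)$. Sum over $i$. ∎

### Proof of Lemma 4

Fix an expert and write $h=h_i(a,b)$. Let $\nu=P_{ia}\otimes P_{ib}$, $\nu'=P_{ib}\otimes P_{ia}$ and $\bar\nu=(\nu+\nu')/2$. By Lemma 1(1), this expert's factor in $\Lambda_{ab}$ is $\lambda=d\nu/d\bar\nu$, and $d\nu'/d\bar\nu=2-\lambda$. In particular,
$$\mathbb E_{\bar\nu}\sqrt{\lambda(2-\lambda)}=(1-h)^2 .$$

**Lower bound.** The measure $\bar\nu$ is invariant under swapping the two reports. By this symmetry and Jensen's inequality,
$$\mathbb E_\nu\lambda^{-1/2}=\mathbb E_{\bar\nu}\frac{\sqrt\lambda+\sqrt{2-\lambda}}2\le\sqrt{\frac{1+(1-h)^2}2}\le e^{-h/4}.$$
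Multiplying over experts gives $\mathbb E\Lambda_{ab}^{-1/2}\le e^{-H_{ab}/4}$. By Markov's inequality, $\log\Lambda_{ab}\ge H_{ab}/2-2L$ except with probability $e^{-L}$.

**Upper bound.** Let $\lambda'$ be this expert's factor in any $\Lambda_{a'b'}$. Swapping sends $\lambda'$ to $2-\lambda'$, so $\mathbb E_{\bar\nu}\lambda'=1$. Also
$$\mathbb E_{\bar\nu}\lambda^2=2-\mathbb E_{\bar\nu}[\lambda(2-\lambda)]\le2-(1-h)^4\le1+4h .$$
Cauchy–Schwarz gives $\mathbb E_\nu\sqrt{\lambda'}=\mathbb E_{\bar\nu}[\lambda\sqrt{\lambda'}]\le e^{2h}$. Hence $\log\Lambda_{a'b'}\le4H_{ab}+2L$ except with probability $e^{-L}$. Take a union bound over $(a',b')$. ∎

### Proof of Theorem 2

Include an independent test round $(X,Y)$. The bounds of Lemma 4 hold for all pairs of rounds except with probability $2k^2T^2e^{-L}\le1/T$. The hypothesis on $T$ ensures that $p_{\min}>10k\eta$ and $mp_{\min}\ge8L$. In particular, every outcome occurs among the first $m$ rounds except with probability $ke^{-L}$. Since squared errors are at most $2$, we may discard events of total probability $O(1/T)$.

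**Step 1: clustering and routing.** Rounds whose outcomes have separation at most $8L$ are joined, and joined rounds have separation at most $72L$. So the components correspond to a partition $\mathcal S$ of $[k]$ with three properties:

- each component consists of all first-half rounds whose outcomes lie in one block;
- each block has a spanning tree with $H_{ab}\le72L$ on every edge;
- outcomes in different blocks have $H_{ab}>8L$.

A later round is within distance $2L$ of a first-half round with the same outcome. Its distance to every first-half round in another block exceeds $2L$. So it is routed correctly.

We also need a bound on the posterior mass of distant outcomes. We have
$$\mathbb E[\mathbf 1\{Y=a\}f^*_j]=\mathbb E[f^*_af^*_j]\le\mathbb E\sqrt{f^*_af^*_j}=\sqrt{p_ap_j}\prod_i(1-h_i(a,j)).$$
Summing over pairs,
$$\mathbb E\sum_{j:\,H_{Yj}>8L}f^*_j(X)\le ke^{-8L}.\tag{5}$$

**Step 2: naming.** All averages in this step are over the first $m$ rounds. Both $f^*(X)$ and the reports have mean $p$. By Hoeffding's inequality and (5), the following hold except with probability $O(1/T)$:

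- $w^*$ satisfies the constraint in step 2 of Algorithm 1;
- the average of each $f_j^*$ is at least $p_j-\eta$;
- the sum of $f_j^*(X_t)$ over rounds outside the true component of $j$ is at most $1$.

Let $w$ be the chosen vector. Order the outcomes so that $w_j/w_j^*$ is nonincreasing, and put $D_j(x)=\sum_{l\le j}(f_w(x)-f^*(x))_l$. Reweighting by a nonincreasing function cannot decrease the mass of an initial segment, so $D_j(x)\ge0$. Both $w$ and $w^*$ satisfy the constraint, so the average of $D_j$ is at most $2k\eta$. Since $|(f_w-f^*)_j|\le D_j+D_{j-1}$, the average of $|(f_w-f^*)_j|$ is at most $4k\eta$.

The true component of $j$ thus receives weight at least $m(p_j-\eta-4k\eta)-1$. Any other component receives at most $4k\eta m+1$. As $p_{\min}>10k\eta$ and $\eta\ge1/m$, every outcome is assigned correctly.

**Step 3: fitting.** Condition on a first half for which the above statements hold, so that $\mathcal S$ is fixed. Consider the idealized procedure that routes all later rounds by their true outcomes. It agrees with Algorithm 1 outside the discarded events.

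In the idealized procedure, block $S$ receives $N_S\sim\mathrm{Bin}(m,p(S))$ iid rounds from the model of Lemma 1(4). Except with probability $ke^{-L}$, all blocks have $N_S\ge mp(S)/2$, and hence $p^S_{\min}N_S\ge mp_{\min}/2$. Lemma 3 gives $M_S\le288|S|^2L$. Let $\widehat f^S$ be the fitted aggregator, and let $S(Y)$ be the block of $Y$. By Proposition 1,
$$\mathbb E\|\widehat f^{S(Y)}-f^{S(Y)}\|_2^2\le C\sum_{S\in\mathcal S}p(S)\left(\frac{|S|^2L}{m\,p(S)}+\frac{k^9L^4}{(mp_{\min})^2}\right)+\frac CT\le\frac{Ck^2L}T .$$
The last inequality uses the hypothesis on $T$.

Finally, $\|f^S-f^*\|_2^2\le\|f^S-f^*\|_1=2\sum_{j\notin S}f_j^*$. So (5) gives $\mathbb E\|f^{S(Y)}-f^*\|_2^2\le2ke^{-8L}$. The triangle inequality completes the proof. ∎

## B Proofs from Section 5

### Proof of Theorem 3

Fix profiles $x_1,\dots,x_{T+1}$. For $y\in[k]^{T+1}$, let $G(y)=\prod_t\prod_i(x_t)_{i,y_t}$, and let $N(y)$ be its vector of outcome counts. Put $\Gamma(N)=\sum_{y:N(y)=N}G(y)$ and $\mathcal N=\{N:\Gamma(N)>0\}$. The learner can compute the distribution
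$$q(y)=\frac{G(y)}{|\mathcal N|\,\Gamma(N(y))},\qquad N(y)\in\mathcal N .$$
By Lemma 1(2), the true conditional law $P(y)=\prod_tf^*(x_t)_{y_t}$ equals $G(y)$ times a function of $N(y)$. Hence $P(y)\le G(y)/\Gamma(N(y))=|\mathcal N|\,q(y)$. The chain rule gives
$$\sum_{t=1}^{T+1}\mathbb E\,\mathrm{KL}\big(f^*(x_t)\,\big\|\,q(y_t=\cdot\mid y_{<t})\big)\le\log|\mathcal N|\le(k-1)\log(T+2).$$

To predict at a new profile, insert it at position $t$ of the training sequence and compute $q(y_t=\cdot\mid y_{<t})$. Output the average of these predictions over $t=1,\dots,T+1$. For each $t$, the resulting sequence of rounds is iid. The claim follows from convexity and the inequality $\|a-b\|_2^2\le\frac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)$ for probability vectors. ∎

### Proof of Theorem 4

**Step 1: a label shift acts as a translation.** Fix a base prior $p$ and a number $\sigma\ge1$, and let $\varphi$ be the $N(0,\sigma^2)$ density. In model $\theta$, the prior is $p_j^\theta\propto p_je^{\theta j/(n\sigma^2)}$. Expert $i$ observes $s_i=Y+N(0,n\sigma^2)$, with independent noises, and reports the posterior
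$$R_{ij}\propto p_j\exp\Big(\frac{j(s_i+\theta)-j^2/2}{n\sigma^2}\Big).$$
This is an injective function of $z_i=s_i+\theta$, and the function does not depend on $\theta$.

The mean $z$ of the $z_i$ equals $Y+\theta+N(0,\sigma^2)$. The residuals $z_i-z$ are independent of $(Y,z)$, and their law does not depend on $\theta$. They therefore supply only randomization.

As $n\to\infty$, we have $p^\theta\to p$. The law of $(Y,z)$ converges in total variation, and the optimal aggregator converges uniformly. It thus suffices to prove lower bounds for randomized learners in the limit problem. There $Y\sim p$, the observation $z$ has density $g(z-\theta)$, and the optimal aggregator is $f(z-\theta)$, where
$$g(z)=\sum_jp_j\varphi(z-j),\qquad f(z)_j=\frac{p_j\varphi(z-j)}{g(z)} .$$

**Step 2: translations are hard to detect.** Take $\sigma^2=\log k$ and $p_j=a_j^2$, where $a_j=\gamma\max\{0,\min(j,k+1-j)\}$ for $j\in\mathbb Z$. Normalization gives $k^{-3}\le\gamma^2\le Ck^{-3}$, with the first inequality strict. So $p^\theta_{\min}\ge k^{-3}$ for large $n$. We claim that
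$$\int\big((\sqrt g)'\big)^2\le C/k^2.\tag{6}$$

By Poisson summation,
$$\Phi(z):=\sum_{j\in\mathbb Z}\varphi(z-j)=1+2\sum_{l\ge1}e^{-2\pi^2\sigma^2l^2}\cos(2\pi lz).$$
Hence $|\Phi-1|$ and $|\Phi'|$ are at most $1/k$.

Let $J,J'$ be independent integers with law $\varphi(z-j)/\Phi(z)$, and put $F(z)=\mathbb Ea_J^2=g(z)/\Phi(z)$. Then $F'=\operatorname{Cov}(a_J^2,J)/\sigma^2$ and $\mathbb E(J-J')^4\le C\sigma^4$. Since $a$ is $\gamma$-Lipschitz,
$$|F'|=\frac{|\mathbb E(a_J^2-a_{J'}^2)(J-J')|}{2\sigma^2}\le\frac\gamma{\sigma^2}\,\mathbb E[a_J(J-J')^2]\le C\gamma\sqrt F .$$
Thus $|(\sqrt g)'|\le C\gamma+\sqrt g/k$, and the interval $[-k,2k]$ contributes at most $C/k^2$ to (6).

Outside this interval, $|z-j|\ge k$ for every $j\in[k]$. By Cauchy–Schwarz,
$$\frac{g'(z)^2}{g(z)}\le\sum_jp_j\varphi(z-j)\frac{(z-j)^2}{\sigma^4}\le\sum_jp_j\varphi(z-j)\frac{(z-j)^4}{k^2\sigma^4}.$$
The right side integrates to at most $3/k^2$. This proves (6).

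Set $\theta=ck/\sqrt T\le1$. By (6), $\int(\sqrt{g(z)}-\sqrt{g(z-\theta)})^2dz\le C\theta^2/k^2$. For small $c$, the outcome-free samples under models $0$ and $\theta$ are therefore within total variation distance $1/2$.

**Step 3: translations change the aggregator.** Let $k$ be large and $z\in[k/3,2k/3]$. Then $g(z)$ and $g(z-\theta)$ are of order $1/k$, and $f(z)_j\ge c/\sigma$ whenever $|j-z|\le4\sigma$.

The function $j\mapsto\log(f(z-\theta)_j/f(z)_j)$ is affine with slope $-\theta/\sigma^2$. Its absolute value is below $\theta/\sigma$ for at most $2\sigma+1$ integers. So at least $4\sigma$ indices with $|j-z|\le4\sigma$ satisfy $|f(z-\theta)_j-f(z)_j|\ge c\theta/\sigma^2$.

For every aggregator, the sum of its excess losses in the two models is therefore at least
$$\frac12\int\min\{g(z),g(z-\theta)\}\,\|f(z)-f(z-\theta)\|_2^2\,dz\ge\frac{c\theta^2}{\sigma^3}.\tag{7}$$
The two sample laws share mass at least $1/2$. So in one of the models, the expected excess loss is at least a quarter of this bound. This proves part 1.

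**Step 4: supervised learners.** Group the outcomes into $\lfloor k/2\rfloor$ pairs, each with probability $2/k$. If $k$ is odd, add a singleton with probability $1/k$. Every expert observes the group. Within pair $b$, use the construction of Step 1 with two outcomes, a uniform base prior, $\sigma=1$, and a parameter $\theta_b\in\{0,\theta\}$, where $\theta^2=k/(2T)$.

In the limit problem, changing one $\theta_b$ changes the law of the supervised sample by KL divergence $T(2/k)\theta^2/2=1/2$. The total variation distance is then at most $1/2$.

The excess loss is a sum of contributions from the groups. Within a pair, $f$ is a logistic function of $z$ with unit slope in the log odds. So the integral in (7), weighted by the probability of the pair, is at least $c\theta^2/k$. Draw the $\theta_b$ independently and uniformly, and apply the two-point argument of Step 3 to each pair, as in Assouad's method [14]. The expected excess loss is at least $\lfloor k/2\rfloor\,c\theta^2/k\ge ck/T$. ∎
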